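\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title{\bf Potential-Based Advice Can Make Multi-Agent Actor-Critic\\ Run Any Learning Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Potential-based advice is added to sparse rewards because it is expected to change how quickly agents learn, and not what they learn.
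In the multi-agent actor-critic method SAM of Xiao, Ramasubramanian and Poovendran, look-ahead advice does leave the rest points of learning unchanged.
We show that it can nevertheless replace the learning algorithm.
Our adviser consists of a fixed potential and a fixed finite-memory source of payoff-irrelevant hints, which only the critics see.
Take any continuous learning rule that is driven by policy gradients and has finite-dimensional memory, any accuracy, and any sufficiently large constant ratio $\kappa$ of critic to actor learning rates.
We construct an adviser under which SAM, with tabular critics, follows that rule with high probability and with no limit on the time horizon.
The adviser never observes a reward, and it works simultaneously in all finite stochastic games of a given size that satisfy a mixing condition.
In particular, one adviser holds the agents near an arbitrary policy forever, and another leads them to an approximate Nash equilibrium in every such general-sum game.
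Our potentials have size $O(\kappa)$, and we prove that this order is optimal for a fixed number of hints.
\end{abstract}

\section{Introduction}

Agents in multi-agent reinforcement learning (MARL) improve their policies using rewards from a shared environment.
When these rewards are sparse, a designer often adds a shaping reward.
A careless choice can distract the agents, who may learn to collect the shaping reward and ignore the task \cite{randlov}.

The standard safeguard is to make the shaping reward a difference of potentials.
Potentials on states preserve optimal policies \cite{ng} and Nash equilibria \cite{devlin,lu2011}.
For tabular action-value learners they only change the initial value table \cite{wiewiora}, and the same is true of \emph{look-ahead advice}, whose potential also depends on actions \cite{wce}.

The authors of \cite{sam} brought such advice to actor-critic learning with centralized critics and decentralized actors.
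Their method, SAM, takes advice that is specified once, possibly by a non-expert.
They argued that the advice does not distract the agents, assuming that the critics eventually learn infinitely faster than the actors.
In that limit look-ahead advice drops out of the actors' mean dynamics, so the analysis cannot show a benefit either.
Their experiments, however, indicated that advice changes the dynamics, and that action-dependent potentials help the most.

In this paper, we determine what fixed look-ahead advice can do when the critics are faster than the actors by a large but finite factor $\kappa$.
We allow the adviser to show the critics a \emph{hint} at each step.
Hints affect neither rewards nor transitions, and the critics can represent every shaped value function exactly.
Our contributions are the following:
\begin{itemize}
\item We prove that advice is universal. For every learning rule, a single adviser makes SAM follow that rule in all games of a given size and mixing constant (Theorem~\ref{ThmMain}). The adviser knows nothing about the rewards.
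\item We locate the threshold for this behavior. Advice of \emph{strength} $\mathsf S$ biases the actors by $O(\mathsf S/\kappa)$ in the long run (Theorem~\ref{ThmWeak}), whereas strength $O(\kappa)$ suffices for universality.
\item We deduce that advice can hold the agents near any chosen policy forever (Corollary~\ref{CorHold}), and that one reward-blind adviser leads them to an approximate Nash equilibrium in every game of the class (Corollary~\ref{CorNash}).
\end{itemize}

The mechanism is as follows.
A critic cancels advice by learning its expectation under the current policy.
If the potential depends on actions, this expectation moves with the policy, and the critic lags behind it.
We use hints to connect these lags into a circuit that keeps one action probability in a small, fast, permanent oscillation.
The amplitudes of the oscillation store the memory of the learning rule, and the circuit converts them into a steady push on all the actors.

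These are results about what is possible.
The constants in the construction are very large, and we make no claim of efficiency.

Section~\ref{Related} reviews earlier work, and Section~\ref{Background} fixes notation.
Section~\ref{Methods} describes the model and proves the theorems.
Section~\ref{Applications} gives the two applications, and Section~\ref{Conclusion} concludes.

\section{Related Work}\label{Related}

Advice for actor-critic methods was introduced for one agent in \cite{xiao2019} and for several agents in \cite{sam,samlong}.
Known failures of invariance come from nonzero terminal potentials \cite{grzes} and from potentials that are learned during training \cite{behboudian}.
Experiments in \cite{khab} show that invariant shaping can still change how training unfolds.
In comparison, our potential is fixed and the task is continuing.
Once the critics have converged for a fixed policy, the actor update is exactly unbiased.

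An attacker who may alter rewards freely can teach a target policy \cite{poison}.
The closest model to ours is the adversarial cheap talk of \cite{act}, in which payoff-irrelevant messages are appended to observations.
Those messages are deterministic functions of the state.
They were shown experimentally to steer neural networks, and were proved to have no influence on tabular learners.
Our hints are random and depend on recent history, and we prove that they control tabular learners.
For large $\kappa$ they do so only together with an action-dependent potential.

The authors of \cite{andrade} showed that replicator dynamics can approximate general dynamical systems.
There, a game is built to encode the desired dynamics.
Here, the game is given and is unknown to the adviser, and the emulated object is an algorithm that responds to its rewards.

Filters that vanish at rest were used in \cite{shamma,toonsi} to stabilize a given mixed equilibrium locally.
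Our critics act as such filters.
We also borrow the idea of obtaining slow motion from fast oscillation from vibrational control \cite{meerkov}, and the approximation of nonlinear operators by linear filters and products from \cite{boyd}.
The proof of Theorem~\ref{ThmWeak} is a small-gain argument, in the spirit of the single-timescale analysis in \cite{olshevsky}.
Reaching approximate equilibria by search is an established idea \cite{hart,germano}.
What is new in Corollary~\ref{CorNash} is that ordinary actor-critic updates carry out the search.

\section{Background}\label{Background}

This section introduces stochastic games, the policy gradient, and the learning rules that we will emulate.

\subsection{Stochastic Games}

A stochastic game with $n\ge1$ agents has a finite state set $X$, finite action sets $A^i$, a transition kernel $\T(x'|x,a)$, rewards $R^i(x,a)$, and a discount factor $\gamma\in(0,1)$.
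Here $a=(a^1,\dots,a^n)$ is the joint action.
For a profile $\pi$ of stationary policies, $V_i^\pi(x)$ and $Q_i^\pi(x,a)$ are the discounted values of agent $i$, and $\mu_\pi$ is the stationary law of the state.
The profile is an \emph{$\epsilon$-Nash equilibrium} if no agent can gain more than $\epsilon$, from any initial state, by deviating.

\subsection{Multi-agent Policy Gradient}

Agent $i$ uses a policy $\pi_{\theta_i}(a^i|x)$, which may depend on $x$ only through a local observation.
The parameter $\theta=(\theta_1,\dots,\theta_n)$ lies in a compact convex set $\Theta=\prod_i\Theta_i\subset\R^m$.
We index values and stationary laws by $\theta$.
Let $\psi_i(x,a)=\nabla_{\theta_i}\log\pi_{\theta_i}(a^i|x)$ and $\psi=(\psi_1,\dots,\psi_n)$.
With an exact critic, the mean update of actor $i$ is
\begin{align*}
g_i(\theta)=\sum_{x,a}\mu_\theta(x)\pi_\theta(a|x)\,\psi_i(x,a)\,Q_i^\theta(x,a).
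\end{align*}
We call $g=(g_1,\dots,g_n)$ the \emph{policy gradient}.
States are weighted by their stationary law, as they are in an online algorithm.

\subsection{Learning Rules}

\begin{df}
A \emph{learning rule} consists of a compact box $U$ of any finite dimension, an interior point $u_0\in U$, and a continuous map $\cL=(\cL^\theta,\cL^u)$ on $\Theta\times U\times\R^m$.
In a given game, it prescribes
\begin{align}
\dot\theta=\cL^\theta(\theta,u,g(\theta)),\qquad \dot u=\cL^u(\theta,u,g(\theta)).\label{Rule}
\end{align}
\end{df}

The variable $u$ is the memory of the rule, and may be absent.
Examples include momentum ($\dot\theta=u$, $\dot u=g-u$), anticipatory play ($\dot\theta=2g-u$, $\dot u=g-u$), and gradient descent ($\dot\theta=-g$).

\begin{df}
A continuous path $y$ is an \emph{$\epsilon$-solution} of $\dot y=f(t,y)$ on an interval if, for all $t_1<t_2$ in that interval,
\begin{align*}
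\Big|y(t_2)-y(t_1)-\int_{t_1}^{t_2}f(t,y(t))\,dt\Big|\le\epsilon(1+t_2-t_1).
\end{align*}
\end{df}

For Lipschitz $f$, Gr\"onwall's inequality shows that an $\epsilon$-solution is $O(\epsilon)$-close to a true solution on every time window of fixed length.
We will use two further elementary facts.

\emph{(F1)} Let $\Lambda\ge1$.
An $\epsilon$-solution of $\dot y=f(t)-\Lambda y$ stays within $2\epsilon$ of the true solution with the same initial value.
Indeed, let $\mathcal R(t)$ be the error accumulated on $[0,t]$.
The difference is $\int_0^te^{-\Lambda(t-t')}d\mathcal R(t')$, which is the mean of $\mathcal R(t)-\mathcal R((t-\tau)^+)$ for an exponential variable $\tau$ of mean $1/\Lambda$.

\emph{(F2)} Let $\dot y=\Omega(N(t)-I)y+f(t)$ and $y(0)=0$, where $\Omega>0$ and $N(t)$ is strictly lower triangular.
Then $|y|\le C\sup|f|/\Omega$, where $C$ depends only on the dimension and on $\sup\|N\|$.
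This follows by induction on the coordinates.

\section{Universality of Shaping Advice}\label{Methods}

This section defines advisers and recalls the updates of SAM.
We then analyze weak advice, and construct advice that emulates a given learning rule.

\subsection{Shaping Advice}

We use $k$ for discrete steps and $t$ for continuous time.

\begin{df}
An \emph{adviser} consists of a finite set $B$ of hints containing $0$, a window length $W$, a kernel $H$, and potentials $\phi_i(s,a)$ with $s=(x,b)\in X\times B$.
The hint $b_{k+1}$ is drawn from $H$ given $b_k$, the last $W$ state-action pairs, and $x_{k+1}$.
The hint $0$ always has positive probability.
The \emph{strength} of the adviser is
\begin{align*}
\mathsf S=|B|\Big(1+\max_{i,s,a,a'}|\phi_i(s,a)-\phi_i(s,a')|\Big).
\end{align*}
\end{df}

We take $b_0=0$ and fill the initial window arbitrarily.
The look-ahead advice given to agent $i$ is
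\begin{align}
F^i_k=\gamma\phi_i(s_{k+1},a_{k+1})-\phi_i(s_k,a_k).\label{Advice}
\end{align}
An adviser is specified before training.
It has no clock, and it sees neither rewards nor the agents' parameters.
Its window and hint can be regarded as a payoff-irrelevant part of the state of an ordinary stochastic game.

\subsection{Centralized Critic}

Each agent has a tabular critic $V_i(s)$.
The critic sees every argument of the potential other than the action.
Put $\bar\phi_i^\theta(s)=\sum_a\pi_\theta(a|x)\phi_i(s,a)$.
Since (\ref{Advice}) telescopes, the value of $\pi_\theta$ under the shaped reward is $V_i^\theta(x)-\bar\phi_i^\theta(s)$, which the table represents exactly.
We measure the critic's error by
\begin{align}
e_i(s)=V_i(s)+\bar\phi_i^\theta(s)-V_i^\theta(x).\label{Error}
\end{align}
The actors do not see hints, so the adviser is not needed at execution time.

\subsection{Actor-Critic with Advice}

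The updates of SAM with look-ahead advice are\footnote{We use the sign of the critic ODE in \cite{sam}, which is the usual sign for temporal-difference learning.}
\begin{align}
\delta_k^i&=R^i(x_k,a_k)+F_k^i+\gamma V_i(s_{k+1})-V_i(s_k),\nonumber\\
\theta_i&\leftarrow\Gamma_i\big[\theta_i+\alpha_k(\delta_k^i+\phi_i(s_k,a_k))\,\psi_i(x_k,a_k)\big],\label{Updates}\\
V_i(s_k)&\leftarrow V_i(s_k)+\kappa\alpha_k\delta_k^i.\nonumber
\end{align}
Here $\Gamma_i$ is the Euclidean projection onto $\Theta_i$, and $a_{k+1}$ is drawn before the update.
The analysis in \cite{sam} lets the ratio $\kappa$ tend to infinity during training.
We keep it constant.

Write $Z=(\theta,V)$.
Let $h(Z)=(h^\theta,h^V)$ be the mean of the unprojected increment in (\ref{Updates}), divided by $\alpha_k$, when $Z$ is frozen and the process is stationary.
The Bellman equation and the identity $\E[\psi(x_k,a_k)|s_k]=0$ give
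\begin{align}
\begin{split}
h^V_i(s)&=\kappa\,\E\big[\mathbf 1_{s_k=s}\,(\gamma e_i(s_{k+1})-e_i(s_k))\big],\\
h^\theta_i&=g_i(\theta)+\gamma\,\E\big[\psi_i(x_k,a_k)\,e_i(s_{k+1})\big].
\end{split}\label{Mean}
\end{align}
If $h^V=0$, then $\E|e_i(s_k)|\le\gamma\E|e_i(s_{k+1})|$.
By stationarity $e_i(s_k)=0$ almost surely, and so $h^\theta=g(\theta)$.
Thus \emph{no adviser changes the policies at which learning can rest}.
This is the guarantee of \cite{sam} with zero approximation error.

\subsection{Analysis}

We first remove the sampling noise and treat weak advice.
We then show that an adviser can program the critics, and that the critics can drive the actors.

\begin{ass}\label{Ass}
Fix $p>0$, a state $x_\circ$, and an action $a_\circ\in A^1$.
\begin{enumerate}
\item The game belongs to the class $\mathbb G_p$ defined by $|R^i|\le1$, $\T(x_\circ|x,a)\ge p$, and $\mu_\pi(x)\ge p$, for all $i,x,a,\pi$.
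\item On a neighborhood of $\Theta$, the map $\theta\mapsto\pi_\theta$ is smooth, positive and injective, with injective derivative, and $\nabla_{\theta_1}\pi_{\theta_1}(a_\circ|x_\circ)\ne0$.
\item The rates $\alpha_k$ are nonincreasing, $\kappa\alpha_0\le1$, $\sum_k\alpha_k=\infty$, and $\|\alpha\|^2:=\sum_k\alpha_k^2<\infty$.
\item Training starts from $V=0$ and a given interior point $\theta_0$ of $\Theta$.
\end{enumerate}
\end{ass}

The class $\mathbb G_p$ is compact.
It contains every game with $|R^i|\le1$ whose transition probabilities are all at least $p$.
Item 2 holds for tabular softmax policies with one logit per agent and state fixed at zero, provided $|A^1|\ge2$.
We refer to $X$, the $A^i$, $\gamma$, $p$, $\Theta$, $\theta_0$ and the parameterization as the \emph{standing data}.

Each critic update is a convex combination of the old entry and its target.
The iterates $Z_k$ therefore lie in
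\begin{align*}
\mathcal Z=\Theta\times\{V:\|V\|_\infty\le1+(1+2\|\phi\|_\infty)/(1-\gamma)\},
\end{align*}
with a margin of one in $V$.
Let $Y_k$ list the last $W+1$ triples $(x,b,a)$ up to step $k$, and write the unprojected increment as $\alpha_k\mathsf h(Z_k,Y_{k+1})$.
The next lemma uses the standard Poisson equation argument \cite{bmp}.

\begin{lm}\label{LmNoise}
Fix an adviser and $\kappa$.
The map $h$ is $C$-Lipschitz on $\mathcal Z$, the sums
$S_k=\sum_{l<k}\alpha_l(\mathsf h(Z_l,Y_{l+1})-h(Z_l))$
converge almost surely, and $\E\sup_k|S_k|\le C(\|\alpha\|+\|\alpha\|^2)$.
The constant $C$ is uniform over $\mathbb G_p$.
\end{lm}

\begin{proof}
Given the past, $Y_{l+1}$ has law $P_{\theta_l}(Y_l,\cdot)$ for a finite stochastic matrix $P_\theta$.
In $W+1$ steps this chain reaches a word that repeats one triple $(x_\circ,0,a)$, with probability bounded below uniformly in $\theta$, the game and the starting word.
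Its stationary law and fundamental matrix are thus bounded and Lipschitz in $\theta$, uniformly over games.
Hence $h$ and $\hat{\mathsf h}=\sum_{j\ge0}P_\theta^j(\mathsf h-h)$ are bounded and Lipschitz in $Z$.

Put $G=P_\theta\hat{\mathsf h}$, so that $\mathsf h-h=\hat{\mathsf h}-G$.
The terms $\alpha_l(\hat{\mathsf h}(Z_l,Y_{l+1})-G(Z_l,Y_l))$ are martingale differences of size $O(\alpha_l)$.
Their sum converges, and Doob's inequality bounds its expected supremum by $C\|\alpha\|$.
The remaining terms are $\alpha_l(G(Z_l,Y_l)-G(Z_l,Y_{l+1}))$.
Summation by parts turns their sum into boundary terms of sizes $O(\alpha_0)$ and $O(\alpha_{k-1})$, plus a series with terms $O(\alpha_{l-1}-\alpha_l+\alpha_{l-1}^2)$.
\end{proof}

We now show that advice whose strength is small relative to $\kappa$ has little lasting effect on the actors' updates.
The bound does not depend on the window length or the hint kernel.

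\begin{thm}\label{ThmWeak}
There is a constant $C_*$, depending only on the standing data, such that for every adviser and every $\kappa\ge C_*\mathsf S$, almost surely
\begin{align*}
\limsup_{k\to\infty}\frac{\sum_{l<k}\alpha_l\,|h^\theta(Z_l)-g(\theta_l)|}{\sum_{l<k}\alpha_l}\le\frac{C_*\mathsf S}{\kappa}.
\end{align*}
\end{thm}

\begin{proof}
Here $C$ depends only on the standing data, while $O(\cdot)$ may also depend on the adviser and $\kappa$.
Let $\mathcal E(Z)=\sum_i\E|e_i(s_k)|$ under the frozen stationary law.
By (\ref{Mean}), $|h^\theta-g|\le C\mathcal E$ and $|h^\theta|\le C(1+\mathcal E)$.

Fix $\tau<1/(2\kappa)$.
Cut the late steps into consecutive blocks $[k_1,k_2)$ whose rates sum to a number $\tau'\in[\tau,2\tau]$.
Let $\eta=\sup_{k\ge k_1}|S_k-S_{k_1}|$, which tends to zero along the blocks by Lemma~\ref{LmNoise}.
Then
\begin{align*}
V_{k_2}=V_{k_1}+\tau'h^V(Z_{k_1})+O(\tau^2+\eta).
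\end{align*}

Let $\varrho_k=O(\alpha_k)$ be the correction made by the projection, and put $y_k=\theta_k-\theta_{k_1}-(S^\theta_k-S^\theta_{k_1})$.
Then $y_{k+1}-\varrho_k=y_k+\alpha_kh^\theta(Z_k)$.
Convexity gives $\langle\varrho_k,\theta_{k+1}-\theta_{k_1}\rangle\le0$, so
\begin{align*}
|y_{k+1}|^2\le(|y_k|+\alpha_k|h^\theta(Z_k)|)^2+O(\eta\alpha_k).
\end{align*}
By induction, $|y_{k_2}|\le\sum_k\alpha_k|h^\theta(Z_k)|+O(\sqrt{\eta\tau})$, the sum being over the block.
Thus $|\theta_{k_2}-\theta_{k_1}|\le\tau'|h^\theta(Z_{k_1})|+O(\tau^2)+o(1)$.

In (\ref{Mean}), $s_k$ and $s_{k+1}$ have the same law.
Since $\tau'\kappa\le1$, this gives $\|e+\tau'h^V\|_1\le\|e\|_1-\tau'\kappa(1-\gamma)\mathcal E$, where $\|\cdot\|_1$ is the unweighted sum over $i$ and $s$.
By (\ref{Error}), $e$ is $C\mathsf S$-Lipschitz in $\theta$ for this norm.
Over a block, $\|e\|_1$ therefore increases by at most
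\begin{align*}
\tau'\big[C\mathsf S-(\kappa(1-\gamma)-C\mathsf S)\,\mathcal E(Z_{k_1})\big]+O(\tau^2)+o(1).
\end{align*}
Sum over blocks, use that $e$ is bounded and $\mathcal E$ is Lipschitz, and let $\tau\to0$.
If $\kappa(1-\gamma)\ge2C\mathsf S$, the long-run average of $\mathcal E$ is at most $2C\mathsf S/((1-\gamma)\kappa)$.
\end{proof}

We turn to strong advice, beginning with the critics.
Let $\pi_\circ$ be the initial value of $\pi_{\theta_1}(a_\circ|x_\circ)$, and define
\begin{align*}
w(\theta)=\pi_{\theta_1}(a_\circ|x_\circ)-\pi_\circ,\qquad \mathsf n(\theta)=\nabla w/|\nabla w|^2.
\end{align*}
An \emph{$\eta$-path} is a Lipschitz path in $\mathcal Z$ that starts at $(\theta_0,0)$ and satisfies $|\dot Z-h(Z)|\le\eta$ almost everywhere.
The next theorem installs in the critics a circuit of $K$ \emph{registers} $\zeta$.
Its input is $\dot w$, and its output $D\zeta$ is added to the actors' velocity.
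We write $\mathbf e_1$ for the first basis vector.

\begin{thm}\label{ThmCritic}
Let $N_0,N_1$ be strictly lower triangular $K\times K$ matrices with $N_1\mathbf e_1=0$.
Let $\zeta_0\in\R^K$, let $D:\Theta\to\R^{m\times K}$ be continuous, and let $\kappa,\eta>0$.
Put $\Omega=p\kappa/(4K)$.

There are an adviser with $2K+1$ hints, a smooth map $\zeta(\theta,V)$ with $\zeta(\theta_0,0)=\zeta_0$, and $\eta'>0$, such that in every game of $\mathbb G_p$, every $\eta'$-path satisfies, almost everywhere,
\begin{align}
|\dot\zeta-\Omega(N_0-I)\zeta-\dot w\,(N_1\zeta+\mathbf e_1)|&\le\eta,\label{C1}\\
|\dot\theta-g(\theta)-D(\theta)\zeta|&\le C_0E+\eta,\label{C2}\\
\dot E+(1-\gamma)\Omega E&\le C_0|\dot\theta|+\eta.\label{C3}
\end{align}
Here $E(t)\ge0$ is Lipschitz, $E(0)\le C_0$, and $C_0$ depends only on the standing data.
All agents share one potential, and $\|\phi\|_\infty\le C(1+\|D\|_\infty)$ with $C$ independent of $D$, $\kappa$ and $\eta$.
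\end{thm}

\begin{proof}
\emph{Step 1: the potential.}
Let $J=e^{-wN_1}N_0e^{wN_1}$, which is strictly lower triangular.
Let $\tilde D=De^{wN_1}$, with columns $\tilde D_j$.
Put $\rho=p/(4K)$ and $\lambda_j=(1+\|D\|_\infty)\Lambda^{K+1-j}$, where $\Lambda$ is a large constant.
The hints are $0,\pm1,\dots,\pm K$, and nonzero hints occur only at $x_\circ$.
Set
\begin{align}
\phi((x_\circ,\pm j),a)=\pm\lambda_j\big[\zeta_{0,j}+\mathbf 1_{j=1}(\mathbf 1_{a^1=a_\circ}-\pi_\circ)\big],\label{Potential}
\end{align}
and $\phi=0$ elsewhere.

\emph{Step 2: an ideal kernel.}
Suppose for now that the adviser knows $\theta$ and $\T$.
The matrix $\mathcal I=\E[\psi\psi^\top]$ is uniformly positive definite by Assumption~\ref{Ass}.
Define
\begin{align*}
\beta_j(x,b,a)=\psi(x,a)^\top\mathcal I^{-1}\tilde D_j+\sgn(b)\lambda_{|b|}J_{|b|,j},
\end{align*}
where the last term is zero for $b=0$.
After a move from $(x,b,a)$ to $x_\circ$, draw the hint $\pm j$ with probability
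\begin{align}
\frac{\rho}{\mu_\theta(x_\circ)}\pm\frac{\beta_j(x,b,a)}{2\gamma\lambda_j\T(x_\circ|x,a)},\label{Kernel}
\end{align}
and draw $0$ otherwise.
Call this kernel $H^*_{\theta,\T}$.
Since $J_{lj}=0$ unless $l>j$, we have $|\beta_j|/\lambda_j\le C/\Lambda$.
For $\Lambda$ large, independently of $D$, $\kappa$ and $\eta$, the numbers (\ref{Kernel}) are therefore positive.
Their sum is at most $1/2$.

The mean of $\beta_j$ over $a$ is odd in $b$.
It follows that the law
\begin{align*}
\mu^*(x_\circ,\pm j)=\rho,\qquad \mu^*(x,0)=\mu_\theta(x)-2K\rho\,\mathbf 1_{x=x_\circ}
\end{align*}
is stationary for $s_k$.
All these masses are at least $\rho$, and no other pair $(x,b)$ is ever visited.

\emph{Step 3: the ideal mean dynamics.}
Split the error into parts that are even and odd in the hint:
\begin{align*}
e_i(x,b)=\bar e_i(x,|b|)+\sgn(b)\lambda_{|b|}v^i_{|b|}.
\end{align*}
The vector $v^i$ is a function of $(\theta,V)$ that does not involve the game.
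Initially $v^i=\zeta_0$ and $\bar e_i=-V_i^{\theta_0}$.
By (\ref{Kernel}), the odd part contributes exactly $\sum_j\beta_j(x,b,a)v_j^i$ to $\gamma\E[e_i(s_{k+1})|x,b,a]$.
The contribution of the even part does not depend on $b$.
We also have $\E[\psi\beta_j]=\tilde D_j$ and $\kappa\rho=\Omega$.
Substituting in (\ref{Mean}) and differentiating (\ref{Error}), we obtain
\begin{align}
\dot v^i&=\Omega(J-I)v^i+\dot w\,\mathbf e_1,\nonumber\\
\dot\theta_i&=g_i+(\tilde Dv^i)_i+\gamma\E[\psi_i\,\bar e_i(s_{k+1})],\label{Ideal}\\
\dot{\bar e}_i(s)&=\kappa\mu^*(s)\big(\gamma\E[\bar e_i(s_{k+1})|x]-\bar e_i(s)\big)-\tfrac{d}{dt}V_i^\theta(x).\nonumber
\end{align}

\emph{Step 4: the actual kernel.}
The map from $(\theta,\T)$ to the law $\mu_\theta(x)\pi_\theta(a|x)\T(x'|x,a)$ is continuous and injective on a compact set, so its inverse is uniformly continuous.
The adviser picks an admissible pair $(\hat\theta,\hat\T)$ whose law is closest to the empirical law of the $W$ transitions in its window.
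It then uses $H^*_{\hat\theta,\hat\T}$.

Under a frozen policy, the state mixes geometrically at a rate determined by $p$.
The empirical law therefore has expected error $O(W^{-1/2})$, and $(\hat\theta,\hat\T)\to(\theta,\T)$ in probability as $W\to\infty$, uniformly in $(\theta,\T)$.

Let $\mu$ be the actual stationary law of $s_k$, and $P^*$ the ideal transition matrix of $s_k$.
Since $H^*$ is continuous in $(\theta,\T)$, the law of $(s_k,a_k,s_{k+1})$ is within $o(1)$ of the law obtained by one ideal step from $\mu$.
In particular, $\|\mu P^*-\mu\|_1\to0$.
Every row of $P^*$ puts mass at least $p/2$ on $(x_\circ,0)$, so $P^*$ contracts total variation, and $\mu\to\mu^*$.
By (\ref{Mean}), $h$ converges to the ideal mean field, uniformly on $\mathcal Z$ and over games.

\emph{Step 5: conclusion.}
For $W$ large and $\eta'$ small, every $\eta'$-path satisfies (\ref{Ideal}) up to an arbitrarily small error.
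By (F2), the differences $v^i-v^1$ are then arbitrarily small for all time.
Put $\zeta=e^{wN_1}v^1$ and $E=\max_{i,s}|\bar e_i(s)|$, the maximum being over the support of $\mu^*$.
Since $e^{wN_1}\mathbf e_1=\mathbf e_1$, the first line of (\ref{Ideal}) gives (\ref{C1}).
The second line gives (\ref{C2}).
The third line, at an entry attaining the maximum, gives (\ref{C3}).
\end{proof}

We next choose the circuit.
Its registers decay when the policy is at rest, so it cannot push steadily or store data unless the policy keeps moving.
We make it sustain a small oscillation of $w$ at $d$ frequencies.

\begin{thm}\label{ThmActor}
Let $d\ge1$, $u_0\in(1,2)^d$ and $\epsilon>0$.
Let $f^\theta$ and $f^u$ be continuous on $\Theta\times[1,2]^d$.
There are $N_0,N_1,\zeta_0$ as in Theorem~\ref{ThmCritic}, and a quadratic map $u(\zeta)$ with $u(\zeta_0)=u_0$, with the following property.

For every sufficiently large $\Omega$ there is a continuous $D$ with $\|D\|_\infty=O(\Omega)$ such that, in every game of $\mathbb G_p$, every path from $(\theta_0,\zeta_0)$ satisfying (\ref{C1})--(\ref{C3}) with $\eta=1/\Omega$ and $E(0)\le C_0$ gives an $\epsilon$-solution of
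\begin{align}
\dot\theta=g(\theta)+f^\theta(\theta,u),\qquad\dot u=f^u(\theta,u),\label{Basic}
\end{align}
for as long as $(\theta,u)$ remains in $\Theta\times[1,2]^d$.
\end{thm}

\begin{proof}
By the Weierstrass theorem we may assume, at a cost of $\epsilon/2$, that $f^\theta=u_1P_0(\theta,u)$ and $f_j^u=u_jP_j(\theta,u)$ for polynomials $P_0,\dots,P_d$, with $P_0$ vector-valued.
A prime denotes $\Omega^{-1}d/dt$, and $\imath^2=-1$.
Steps 1--3 define the circuit, ignoring the error in (\ref{C1}).
Steps 4 and 5 account for all errors.

\emph{Step 1: an oscillator.}
Let $\nu=2d+2$.
The first $\nu$ registers form the chain
\begin{align*}
\zeta_1'=-\zeta_1+w',\qquad\zeta_l'=-\zeta_l+\zeta_{l-1}\quad(2\le l\le\nu).
\end{align*}
Give $\zeta_l$ the \emph{symbol} $(\sigma+1)^{-l}$, give $w'$ the symbol $1$, and extend linearly.
Differentiating a linear form in $\zeta_1,\dots,\zeta_\nu$ then multiplies its symbol by $\sigma$.
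For a large $M$, let
\begin{align*}
\chi(\sigma)=(\sigma+M)\Big(\sigma+\frac1{M(d!)^2}\Big)\prod_{j=1}^d(\sigma^2+j^2).
\end{align*}
This polynomial is monic of degree $\nu$, has simple roots, and satisfies $\chi(0)=1$.
Define linear forms $\ell(\zeta)$ and, for each root $r$, $z_r(\zeta)$ by the respective symbols
\begin{align*}
1-\frac{\chi(\sigma)}{(\sigma+1)^\nu},\qquad\frac{\chi(\sigma)}{(\sigma-r)(\sigma+1)^\nu}.
\end{align*}
Define $c_r$ by the partial fraction expansion
\begin{align*}
\frac{(\sigma+1)^\nu}{\sigma\chi(\sigma)}=\frac1\sigma+\sum_r\frac{c_r}{\sigma-r},
\end{align*}
and put $q=\sum_rc_rz_r$, which is real.
Letting $\sigma\to\infty$ shows that $\sum_rc_r=0$.
Comparing symbols gives
\begin{align}
z_r'=rz_r+w'-\ell,\qquad q'=\ell=\sum_rrc_rz_r.\label{Modes}
\end{align}

For $j\in\{\pm1,\dots,\pm d\}$, write $z_j,c_j$ for the quantities at the root $\imath j$.
Let $z=(z_j)_j$ and $\ell_0(z)=\sum_j\imath jc_jz_j$.
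Then $z_{-j}=\bar z_j$.
The factor $\sigma+M$ in $\chi$ gives
\begin{align}
0<|c_j|\le C/M,\label{Residue}
\end{align}
with $C$ depending only on $d$.
The memory will be $u_j=|z_j|^2$ for $1\le j\le d$.

\emph{Step 2: polynomials in $z$.}
Call a motion \emph{nominal} if $z_j'=\imath jz_j$ and $w'=\ell_0(z)$.
We assign to each register a polynomial $\zeta_l^\circ(z)$, so that these polynomials solve the register equations along every nominal motion.
For the first chain, take
\begin{align}
\zeta_l^\circ(z)=\sum_j\imath jc_jz_j(1+\imath j)^{-l}.\label{Nominal}
\end{align}
We claim that, after registers are added, any given nonconstant monomial in $z$ is a complex linear combination of the $\zeta_l^\circ$ with $l\ge2$.

For degree one, solve (\ref{Nominal}) with $l=2,\dots,2d+1$.
This is a Vandermonde system with distinct nonzero nodes, and $c_j\ne0$.

Suppose that a monomial $\mathsf m(z)$ equals $\hat{\mathsf m}(\zeta^\circ(z))$ for a linear form $\hat{\mathsf m}$ not involving $\zeta_1$.
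Along nominal motions, $\mathsf m'=\imath\omega\mathsf m$ for an integer $\omega$.
Append the complex chain
\begin{align*}
y_1'=-y_1+w'\hat{\mathsf m}(\zeta),\qquad y_l'=-y_l+y_{l-1}\quad(2\le l\le2d),
\end{align*}
storing real and imaginary parts in separate registers.
Its nominal polynomials are
\begin{align*}
y_l^\circ(z)=\sum_j\imath jc_j\,z_j\mathsf m(z)\,(1+\imath(\omega+j))^{-l}.
\end{align*}
A second Vandermonde system expresses every $z_j\mathsf m$ through them, which proves the claim.
Each register is driven only by $w'$ and earlier registers, and $\zeta_1$ is never multiplied by $w'$.
The circuit therefore has the form required in Theorem~\ref{ThmCritic}.

\emph{Step 3: the output.}
Let
\begin{align*}
P(\theta,z)=\sum_{j=1}^dP_j(\theta,u)\re z_j,\qquad\Phi(\theta,z)=f^\theta+P\,\mathsf n.
\end{align*}
The map $\Phi$ is a real polynomial in $z$ without constant term, and its coefficients are continuous in $\theta$.
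Apply Step 2 to its monomials and take real parts.
This gives a continuous real matrix $\hat\Phi(\theta)$ with $\hat\Phi(\theta)\zeta^\circ(z)=\Phi(\theta,z)$.
Set
\begin{align*}
D(\theta)\zeta=\Omega\,\ell(\zeta)\,\mathsf n(\theta)+\hat\Phi(\theta)\zeta.
\end{align*}
The symbol of $z_r$ vanishes at $\imath j$ unless $r=\imath j$, in which case it equals $1/(\imath jc_j)$.
By (\ref{Nominal}), at the point $\zeta^\circ(z)$ the form $z_j$ thus takes the value $z_j$, and the forms of the two real roots vanish.
We choose $\zeta_0=\zeta^\circ(z(0))$ with $z_{\pm j}(0)=\sqrt{u_{0,j}}$.

\emph{Step 4: a priori bounds.}
From now on, $C$ and $O(\cdot)$ are independent of $M$, $\Omega$, time and the game, while $C_M$ may depend on $M$.
We take $M$ large, and then $\Omega$ so large that each of the finitely many ratios $C_M/\Omega$ below is at most $1/M$.

Work on the maximal interval on which $(\theta,u)$ is in its domain and
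\begin{align}
E\le C_0+1,\qquad|\hat\Phi(\theta)\zeta-\Phi(\theta,z)|\le1.\label{Boot}
\end{align}
By (\ref{C2}), $|\dot\theta-\Omega\ell\mathsf n|\le C$.
Hence $\xi:=\dot w-\Omega\ell$ is bounded by $C$.
Equations (\ref{C1}) and (\ref{Modes}) give
\begin{align}
\dot z_r=\Omega rz_r+\xi+O(C_M/\Omega),\quad\dot q=\Omega\ell+O(C_M/\Omega).\label{Modes2}
\end{align}
The two real roots are negative and their modes start at zero, so these modes are at most $C_M/\Omega$.
It follows that $\dot w=\Omega\ell_0(z)+O(C_M)$.

Now differentiate $\zeta^\circ(z)$ using (\ref{Modes2}) and its defining property, and subtract the result from (\ref{C1}).
The deviation $\Delta=\zeta-\zeta^\circ(z)$ satisfies
\begin{align*}
\dot\Delta=\Omega(N_0+w'N_1-I)\Delta+O(C_M),\qquad\Delta(0)=0.
\end{align*}
By (F2), $|\Delta|\le C_M/\Omega$.
Together with (\ref{Residue}) and (\ref{C3}), this yields
\begin{align}
\begin{split}
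&|q|\le C/M,\qquad|\dot\theta|\le C\Omega/M,\\
&|\hat\Phi\zeta-\Phi|\le1/M,\qquad E\le C_0e^{-(1-\gamma)\Omega t}+C/M.
\end{split}\label{Apriori}
\end{align}
For large $M$ these bounds are strictly stronger than (\ref{Boot}).
They therefore hold for as long as $(\theta,u)$ is in its domain.

\emph{Step 5: averaging.}
Call a function of time \emph{negligible} if its integral over every $[t_1,t_2]$ has modulus at most $C(1+t_2-t_1)/M$.
By (\ref{C2}), (\ref{Modes2}) and (\ref{Apriori}),
\begin{align}
\begin{split}
\dot\theta&=\dot q\,\mathsf n+g+f^\theta+P\,\mathsf n+\varrho_1,\\
\dot u_j&=2\big(\nabla w\cdot(g+f^\theta)+P\big)\re z_j+\varrho_2,
\end{split}\label{Slow}
\end{align}
where $|\varrho_1|$ and $|\varrho_2|$ are negligible and bounded by $C$.

Let $y$ be $z_j$, or $z_jz_l$ with $j+l\ne0$.
Then $\dot y=\imath\Omega\omega y+O(1)$ for a nonzero integer $\omega$.
Let $G(\theta,u)$ have $C^1$ norm at most $C$.
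Along the path, $|\dot G|\le C\Omega/M$.
Integration by parts gives
\begin{align*}
\int Gy\,dt=\frac1{\imath\Omega\omega}\Big([Gy]-\int(\dot Gy+O(1))\,dt\Big),
\end{align*}
so $Gy$ is negligible.

The $C^1$ norm of $g$ is bounded uniformly over $\mathbb G_p$.
After expanding $\re z_j=(z_j+z_{-j})/2$ in (\ref{Slow}), the only term of $\dot u_j$ that need not be negligible is therefore $P_j|z_j|^2=f_j^u$.
The term $P\mathsf n$ in $\dot\theta$ is negligible as well.

It remains to remove $\dot q\,\mathsf n$.
Let $\Psi$ be the flow of $\mathsf n$, which is defined for short times near $\Theta$, and put $\bar\theta=\Psi_{-q}(\theta)$.
Then $|\bar\theta-\theta|\le C/M$, and
\begin{align*}
\dot{\bar\theta}=\partial_\theta\Psi_{-q}\,(\dot\theta-\dot q\,\mathsf n)=\dot\theta-\dot q\,\mathsf n+O(1/M).
\end{align*}
Thus $(\theta,u)$ is a $(C/M)$-solution of (\ref{Basic}).
Taking $M\ge2C/\epsilon$ completes the proof.
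\end{proof}

We can now state the main result.
Let $(\theta(t),V(t))$ interpolate the iterates of (\ref{Updates}) linearly, with step $k$ placed at time $\sum_{l<k}\alpha_l$.

\begin{thm}[Universality]\label{ThmMain}
Fix the standing data, a learning rule and $\epsilon>0$.
There are $\kappa_0$, $K$ and $C$ such that for every $\kappa\ge\kappa_0$ there exist
\begin{itemize}
\item an adviser with $2K+1$ hints and one shared potential satisfying $\|\phi\|_\infty\le C\kappa$, and
\item a continuous map $u(\theta,V)$ with $u(\theta_0,0)=u_0$,
\end{itemize}
with the following property.
In every game of $\mathbb G_p$, with probability tending to one as $\|\alpha\|\to0$, the path $(\theta(t),u(\theta(t),V(t)))$ is an $\epsilon$-solution of (\ref{Rule}) up to the first time, possibly infinite, at which it comes within $\epsilon$ of the boundary of $\Theta\times U$.
The convergence of the probability is uniform over $\mathbb G_p$.
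\end{thm}

\begin{proof}
\emph{Step 1: measuring the gradient.}
The fields $f^\theta,f^u$ in (\ref{Basic}) cannot depend on $g$.
We recover $g$ by comparing $\theta$ with a copy $\vartheta$ kept in memory.
Let $\vartheta$ range over a box containing the $2$-neighborhood of $\Theta$, with $\vartheta(0)=\theta_0$.
For a large $\Lambda$, put $\hat g=\Lambda(\theta-\vartheta)$ and consider
\begin{align}
\begin{split}
\dot\theta&=g(\theta)-\hat g+\cL^\theta(\theta,u,\hat g),\\
\dot\vartheta&=\cL^\theta(\theta,u,\hat g),\qquad\dot u=\cL^u(\theta,u,\hat g).
\end{split}\label{Observer}
\end{align}
After an affine rescaling of the memory $(u,\vartheta)$, this has the form (\ref{Basic}).

Take a $\Lambda^{-2}$-solution of (\ref{Observer}) from $(\theta_0,\theta_0,u_0)$.
Then $\theta-\vartheta$ is a $2\Lambda^{-2}$-solution of $\dot y=g(\theta(t))-\Lambda y$.
By (F1),
\begin{align*}
\Big|\hat g(t)-\int_0^t\Lambda e^{-\Lambda(t-t')}g(\theta(t'))\,dt'\Big|\le4/\Lambda.
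\end{align*}
Hence $\hat g$ is bounded independently of $\Lambda$ and of the game, and $\vartheta$ stays inside its box.
The right sides of (\ref{Observer}) are then bounded too, so $|\theta(t)-\theta(t')|\le C(|t-t'|+1/\Lambda)$.
It follows that
\begin{align*}
|\hat g(t)-g(\theta(t))|\le C(e^{-\Lambda t}+1/\Lambda).
\end{align*}
Since $\cL$ is uniformly continuous on compact sets, $(\theta,u)$ is an $(\epsilon/2)$-solution of (\ref{Rule}) when $\Lambda$ is large.
Fix such a $\Lambda$.

\emph{Step 2: the adviser.}
Apply Theorem~\ref{ThmActor} to (\ref{Observer}), with an accuracy that becomes $\Lambda^{-2}$ when the rescaling is undone.
This fixes a circuit, its size $K$, and a threshold $\Omega_0$.
Let $\kappa_0=4K\Omega_0/p$.
For $\kappa\ge\kappa_0$, apply Theorem~\ref{ThmCritic} with the resulting $D$ and $\eta=1/\Omega$.
We obtain an adviser with $\|\phi\|_\infty=O(\kappa)$ and a number $\eta'>0$.
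Composing the two read-out maps defines $u(\theta,V)$.
Along every $\eta'$-path, in every game, $(\theta,u)$ is an $(\epsilon/2)$-solution of (\ref{Rule}) while $u\in U$.

\emph{Step 3: the noise.}
Let $k(t)$ be the step in progress at time $t$, and put $\tilde Z(t)=Z_0+\int_0^th(Z_{k(t')})\,dt'$.
If $\alpha_0$ is small, the projection is inactive before the stopping time in the statement.
Until then, $\tilde Z(t)$ is within $\sup_k|S_k|+O(\alpha_0)$ of both $Z_{k(t)}$ and $(\theta(t),V(t))$.
By Lemma~\ref{LmNoise}, this distance tends to zero in probability as $\|\alpha\|\to0$, uniformly over games.

When the distance is small enough, $\tilde Z$ is an $\eta'$-path whose read-out stays in $U$, because $h$ is Lipschitz and $u$ is uniformly continuous.
Step 2 applies to $\tilde Z$.
Uniform continuity of $u$, $g$ and $\cL$ transfers the conclusion to $(\theta(t),V(t))$, at a further cost of $\epsilon/2$.
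\end{proof}

Theorem~\ref{ThmMain} does not contradict \cite{sam}, where $\kappa$ tends to infinity during training.
It shows that no large constant ratio can replace that hypothesis for all advice.
Smaller ratios are covered when rewards are small.
Multiplying rewards, potentials and critics by $c$, and dividing only the actors' rates by $c$, leaves the policy iterates unchanged.
Emulation is therefore possible at every ratio $\kappa>0$ for rewards bounded by $\kappa/\kappa_0$.

The dependence of the potential on actions is essential.
In (\ref{Potential}) it is confined to one action of one agent, at one state, under two hints.
Without it the strength would be $2K+1$, and Theorem~\ref{ThmWeak} would bound the long-run bias by $O(1/\kappa)$.

\subsection{Algorithm}

Algorithm~\ref{Alg} summarizes training.
The adviser acts only in Lines 4--5, and the agents use the updates of SAM in Lines 6--7.
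The learning rule is encoded in the hint kernel, and its memory is held in the critics' tables.

\begin{algorithm}[!h]
\small
\caption{Running a learning rule through shaping advice}
\label{Alg}
\begin{algorithmic}[1]
\REQUIRE Potential (\ref{Potential}); kernels $H^*$ from (\ref{Kernel}); $W$; rates $\alpha_k$, $\kappa\alpha_k$.
\STATE Set $\theta=\theta_0$, $V=0$, $b_0=0$; draw $a_0\sim\pi_\theta(\cdot|x_0)$
\FOR{$k=0,1,2,\dots$}
\STATE Play $a_k$; the agents receive rewards; observe $x_{k+1}$
\STATE Fit $(\hat\theta,\hat\T)$ to the last $W$ transitions
\STATE Draw $b_{k+1}$ from $H^*_{\hat\theta,\hat\T}$
\STATE Draw $a_{k+1}\sim\pi_\theta(\cdot|x_{k+1})$; compute $F_k^i$ from (\ref{Advice})
\STATE Update every actor and critic by (\ref{Updates})
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Applications}\label{Applications}

This section applies Theorem~\ref{ThmMain} to two rules, one harmful and one helpful.
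Both keep away from the boundary, so the conclusions hold for all time.
\emph{With high probability} means with probability tending to one as $\|\alpha\|\to0$, uniformly over $\mathbb G_p$.

\subsection{Permanent Distraction}

\begin{cor}\label{CorHold}
Let $\theta^\dagger$ be an interior point of $\Theta$, and let $\epsilon>0$.
For every sufficiently large $\kappa$ there is an adviser such that, in every game of $\mathbb G_p$, $\limsup_k|\theta_k-\theta^\dagger|\le\epsilon$ with high probability.
\end{cor}

\begin{proof}
Decrease $\epsilon$ until the segment from $\theta_0$ to $\theta^\dagger$ is more than $2\epsilon$ from the boundary.
Emulate $\dot\theta=\theta^\dagger-\theta$ with accuracy $\epsilon/2$.
By (F1), the path stays within $\epsilon$ of the true solution, which runs along the segment to $\theta^\dagger$.
The stopping time is therefore infinite.
\end{proof}

The target may be nearly the worst policy of a single agent, or nearly full cooperation in a prisoner's dilemma.

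The corollary also shows that the order of our bounds is sharp.
Suppose that $g(\theta^\dagger)\ne0$, and that with positive probability some adviser eventually confines $\theta_k$ to a sufficiently small ball around $\theta^\dagger$.
On this event the projection is eventually inactive, so Lemma~\ref{LmNoise} shows that the weighted average of $h^\theta(Z_k)$ tends to zero.
The left side in Theorem~\ref{ThmWeak} is then at least $|g(\theta^\dagger)|/2$.
Consequently,
\begin{align*}
\mathsf S\ge\kappa\,\min\{1,|g(\theta^\dagger)|/2\}/C_*,
\end{align*}
while our adviser has $\mathsf S=O(\kappa)$.

\subsection{Equilibrium Advice from a Non-Expert}

For this application, the agents observe $x$ and use tabular softmax policies.
We take $\Theta=[-R_0,R_0]^m$ and start from the uniform policy $\theta_0=0$.

\begin{cor}\label{CorNash}
Let $\epsilon>0$, and let $R_0$ be sufficiently large.
For every sufficiently large $\kappa$ there is one adviser such that, in every game of $\mathbb G_p$, with high probability $\pi_{\theta_k}$ is an $\epsilon$-Nash equilibrium for all large $k$.
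\end{cor}

\begin{proof}
Let $\mathsf A_i^\pi(x,a^i)=\E_{a^{-i}\sim\pi}Q_i^\pi(x,a)-V_i^\pi(x)$, and define
\begin{align*}
\gap(\pi)=\max_{i,x,a^i}\mu_\pi(x)\mathsf A_i^\pi(x,a^i)\ge0.
\end{align*}
This function is Lipschitz in $\pi$, uniformly over $\mathbb G_p$.
It vanishes at a stationary equilibrium, and every finite discounted stochastic game has one \cite{fink}.
Summing discounted advantages along a deviation shows that no agent can gain more than $\gap(\pi)/(p(1-\gamma))$.

The coordinates of $g$ are $\mu_\theta(x)\pi_{\theta_i}(a^i|x)\mathsf A_i^\theta(x,a^i)$.
For the action whose logit is fixed, the same quantity is minus the sum of the others.
Hence $\gap(\pi_\theta)=\mathsf G(\theta,g(\theta))$ for a continuous function $\mathsf G$ that does not depend on the game.

Let $\epsilon_1=\min\{1,p(1-\gamma)\epsilon\}/4$.
Choose a smooth curve $\mathsf c$ from $U=[-1,2]$ to the interior of $\Theta$, with $\mathsf c(0)=0$.
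For $R_0$ large, we can make the policies along $\mathsf c([0,1])$ so dense that every game has a point $u^*\in[0,1]$ with $\gap(\pi_{\mathsf c(u^*)})\le\epsilon_1/4$.
Starting from $u_0=0$, emulate
\begin{align*}
\dot\theta=\Lambda(\mathsf c(u)-\theta),\quad\dot u=\mathsf G(\theta,g)-\epsilon_1+\max\{-u,0\}
\end{align*}
with accuracy $\epsilon'$.
The right side for $u$ is bounded.
By (F1), $\theta$ is therefore within $2\epsilon'$ of the convex hull of the curve, and within $C(1/\Lambda+\epsilon')$ of $\mathsf c(u)$.
For $\Lambda$ large and $\epsilon'$ small, $\theta$ keeps away from the boundary, and $u$ is an $\epsilon_2$-solution of
\begin{align*}
\dot u=\varphi(u):=\gap(\pi_{\mathsf c(u)})-\epsilon_1+\max\{-u,0\},
\end{align*}
with $\epsilon_2$ as small as we wish.

Choose $r_0\le1/8$ so that, in every game, $\varphi$ varies by at most $\epsilon_1/4$ over a distance $3r_0$.
Take $\epsilon_2<\min\{r_0,\epsilon_1/4\}$.
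On an interval where $|\varphi|\ge\epsilon_1/4$, an $\epsilon_2$-solution can neither move a distance $r_0$ against the sign of $\varphi$, nor remain forever.
Since $\varphi(u^*)\le-3\epsilon_1/4$ and $\varphi(-1/2)\ge\epsilon_1$, the path $u$ stays in $[-1/2-r_0,u^*+r_0]$.
The stopping time is thus infinite.

Suppose that a limit point $\bar u$ of $u(t)$ had $\varphi(\bar u)\ge\epsilon_1$.
After coming within $r_0$ of $\bar u$, the path would have to reach $\bar u+3r_0$.
It could then never return to $\bar u+2r_0$, which is a contradiction.
Every limit point therefore has $\gap(\pi_{\mathsf c(\bar u)})<2\epsilon_1$.
As $\theta$ is close to $\mathsf c(u)$, we obtain $\limsup_k\gap(\pi_{\theta_k})\le3\epsilon_1<p(1-\gamma)\epsilon$.
\end{proof}

The rule in this proof is an exhaustive search, and it can be exponentially slow.
The adviser does not know the equilibrium and could not compute it, since it never sees a reward.
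Every reward-dependent part of the computation is performed by the updates (\ref{Updates}).

\section{Conclusion}\label{Conclusion}

This paper studied what fixed look-ahead advice can do to multi-agent actor-critic learning at a constant ratio $\kappa$ of learning rates.
Advice never moves the rest points of learning, and advice of strength $o(\kappa)$ causes a vanishing long-run bias.
Advice of strength $O(\kappa)$ can make the agents follow any learning rule, without knowledge of their rewards.
The potential-based form alone is therefore no guarantee that advice from an untrusted source is harmless.
Limiting its strength relative to $\kappa$ does bound the bias.

Our construction uses finite games, a known initial policy, and hints computed from a history that the critics do not see.
It remains open whether universality persists when the critics see everything that the adviser sees, and how small the circuit and the window can be for useful rules such as anticipatory play.

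\end{document}
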